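# Multivariate deconvolution remains possible when the unknown noise depends on the signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the law of a multivariate signal when the noise is unknown and depends on the signal. Each coordinate drives an unknown Lévy process, as in a shot-noise detector, and an unknown additive noise with two independent blocks is superimposed. We prove that the law of the signal is identifiable up to coordinatewise affine maps. The assumptions are those of Gassiat, Le Corff and Lehéricy for additive noise, together with one further condition on the signal. For bounded signals this condition can fail in only two ways, finite-rank dependence and mirror symmetry, and each produces counterexamples. We then construct a consistent estimator that requires no prior bound on the signal or the noise. For repeated measurements, we identify the signal outside the six families with quadratic variance function and determine the minimax rate for compactly supported densities. We also show that identifiability fails if the noise variance may be an arbitrary function of the signal.

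## 1 Introduction

Deconvolution asks for the law of a signal $\mathbf X$ given a sample from
$$\mathbf Y=\mathbf X+\boldsymbol\varepsilon, \tag{1}$$
where the noise $\boldsymbol\varepsilon$ is independent of $\mathbf X$. The classical theory takes the law of $\boldsymbol\varepsilon$ as known [Meister, 2009]. This knowledge is unnecessary when the signal has light tails and two suitably dependent blocks, and the corresponding blocks of the noise are independent. This was discovered in [Gassiat et al., 2022]; see also the erratum [Gassiat et al., 2025]. The principle has since been applied to nonlinear component analysis [Hälvä et al., 2021], support estimation [Capitao-Miniconi et al., 2023] and repeated measurements [Capitao-Miniconi et al., 2024].

All these results need the noise to be independent of the signal. This fails in blind image denoising [Batson and Royer, 2019], one of the applications put forward in [Gassiat et al., 2022], because a bright pixel is noisier than a dark one. The extension to signal-dependent noise is posed as an open problem in [Ollion et al., 2021], for the model $Y_j=X_j+\sigma(X_j)\varepsilon_j$ with $\sigma$ unknown.

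We show that this last model is not identifiable, even for Gaussian noise and bounded, dependent signals. Our main result is that identifiability does hold for the whole class of shot-noise detectors, in which disjoint parts of the intensity contribute independently to the output:
$$Y_j=Z_j(X_j)+\varepsilon_j,\qquad 1\le j\le d. \tag{2}$$
Here $\mathbf X\in\mathbb R_+^d$, the $Z_j$ are nonzero Lévy processes, and $\boldsymbol\varepsilon=(\varepsilon^{(1)},\varepsilon^{(2)})\in\mathbb R^{d_1}\times\mathbb R^{d_2}$. The objects $\mathbf X,Z_1,\dots,Z_d,\varepsilon^{(1)},\varepsilon^{(2)}$ are independent, and **all their laws are unknown**. The choice $Z_j(x)=x$ gives (1). Other choices give Poisson–Gaussian noise, Gaussian noise whose variance is affine in the signal, and photon counting followed by a random gain of arbitrary law. When the detector is unbiased, the law of $\mathbf Y$ determines that of $\mathbf X$ exactly. Under a mild condition on $\boldsymbol\varepsilon$, it also determines the optimal denoiser $\mathbb E[\mathbf X\mid\mathbf Y]$.

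Earlier results on unknown signal-dependent errors use several measurements of one latent variable. General errors are treated in [Hu and Schennach, 2008] with three conditionally independent observations. The model closest to (2) is that of [Belomestny, 2011], where $X_1=\dots=X_d$ and $\boldsymbol\varepsilon=0$. The same structure appears in multiple-spell duration models [Honoré, 1993]. In our setting each coordinate is observed once, the joint law is nonparametric, and additive noise is present.

Additive noise multiplies the Laplace transform of the signal by unknown functions. Shot noise also subjects each of its arguments to an unknown change of variable. The zeros of the transform, on which the additive theory rests, can then no longer be located. We prove that any local change of variable relating two solutions extends to an entire function, and that this function is affine.

Section 2 contains the identifiability theorems and the counterexamples that delimit them. Section 3 gives a consistent estimator in the general model and a rate for repeated measurements. Section 4 shows that this rate is optimal, and Section 5 lists open questions. The longer proofs are in the appendices.

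## 2 Identifiability results

### 2.1 General theorem

Let $\mathbf X=(X^{(1)},X^{(2)})\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ have law $R$ and scalar coordinates $X_1,\dots,X_d$. Write $X^{[j]}$ for the block that does not contain $X_j$, and $e_j$ for the $j$th coordinate vector. Put $L_R(z)=\mathbb E[e^{z^\top\mathbf X}]$. Let $\mathcal M$ be the set of laws such that $L_R(\lambda)\le A\exp(B\|\lambda\|^\rho)$ for all real $\lambda$, for some $A,B>0$ and $\rho<2$. For these laws $L_R$ is entire. Countable means at most countable.

**H1.** For all $t=(t^{(1)},t^{(2)})\in\mathbb R^d$,
$$\mathbb E\big[e^{it^\top\mathbf Y}\mid\mathbf X\big]=\varphi(t)\,e^{\psi(t)^\top\mathbf X},\qquad \varphi(t)=\varphi_1(t^{(1)})\varphi_2(t^{(2)}),\qquad \psi(t)=(\psi_j(t_j))_{j\le d}.$$
All these functions are continuous, $\varphi_1(0)=\varphi_2(0)=1$, $\psi_j(0)=0$ and $\psi_j(-s)=\overline{\psi_j(s)}$. No $\psi_j$ vanishes identically near $0$.

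Model (2) satisfies H1, with $\psi_j$ the characteristic exponent of $Z_j$. So does model (1), with $\psi_j(s)=is$ and no sign constraint on $\mathbf X$. We assume H1 throughout, call $K=(\varphi,\psi)$ the channel, and write $\mathbb P_{R,K}$ for the law of $\mathbf Y$. Its characteristic function is
$$\Phi(t)=\varphi(t)L_R(\psi(t)). \tag{3}$$

**H2.** None of the functions $L_R(z_1,\cdot)$, $z_1\in\mathbb C^{d_1}$, and $L_R(\cdot,z_2)$, $z_2\in\mathbb C^{d_2}$, vanishes identically.

**H3.** For each $j$, there are only countably many pairs of distinct complex numbers $u,u'$ for which the random variables $\mathbb E[e^{uX_j}\mid X^{[j]}]$ and $\mathbb E[e^{u'X_j}\mid X^{[j]}]$ are linearly dependent.

Membership of $\mathcal M$ and H2 are the assumptions of [Gassiat et al., 2022]. Assumption H3 is new, and is required of the true signal only.

**Theorem 1.** *Let $R\in\mathcal M$ satisfy H2 and H3, and let $\widetilde R\in\mathcal M$ satisfy H2. If $\mathbb P_{R,K}=\mathbb P_{\widetilde R,\widetilde K}$, there exist an invertible real diagonal matrix $C$ and $m\in\mathbb R^d$ such that $\widetilde R$ is the law of $C\mathbf X+m$ and $\psi=C\widetilde\psi$ near $0$.*

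*Suppose in addition that*
$$\text{for each } j,\text{ the function } s\mapsto\varphi(se_j)\text{ vanishes identically on no open interval.} \tag{4}$$
*Then $(\widetilde{\mathbf X},\widetilde{\mathbf Y})$ and $(C\mathbf X+m,\mathbf Y)$ have the same joint law.*

Appendix A contains the proof. The affine indeterminacy is the choice of an origin and a unit for each coordinate. In model (2) it disappears under the normalization
$$\mathbb E[Z_j(1)]=1,\qquad\mathbb E[\boldsymbol\varepsilon]=0, \tag{5}$$
which gives $\mathbb E[\mathbf Y\mid\mathbf X]=\mathbf X$. Indeed, $\psi_j'(0)=\widetilde\psi_j'(0)=i$ forces $C=I$, and equality of the means forces $m=0$.

**Comments on the assumptions of Theorem 1.** The first assertion requires no moment, density or nonvanishing condition on the noise. Condition (4) holds, for instance, if each $\varepsilon_j$ has an exponential moment or is infinitely divisible.

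The threshold $\rho<2$ is sharp. Take a bounded $\mathbf X\ge0$ satisfying H2 and H3, and put $Y_j=X_j+\sqrt{X_j}\,\eta_j$ with independent standard normal $\eta_j$. The Laplace transform of $\mathbf Y$ is $L_R((z_j+z_j^2/2)_j)$. It satisfies H2 and the growth bound with $\rho=2$, so $\mathbf Y$ would be a competing signal observed without noise.

Assumption H3 excludes signals that already contain shot noise. Suppose that $X_j$ is a sum of i.i.d. terms and depends on $X^{[j]}$ only through the number of terms. Then $\mathbb E[e^{uX_j}\mid X^{[j]}]$ depends on $u$ only through the Laplace transform of one term. That transform is not injective, so H3 fails. It also fails when $X_j$ is supported by a lattice $m+h\mathbb Z$.

### 2.2 Identification of structured submodels

#### 2.2.1 Complete signals

**Corollary 2.** *Let $d=2$ and $R\in\mathcal M$. For $j=1,2$, assume that $X_j$ is not supported by a lattice, and that $\mathbb E[g(X_j)\mid X^{[j]}]=0$ implies $g(X_j)=0$ for square integrable $g(X_j)$. Then Theorem 1 applies to $R$.*

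*Proof.* Taking $g(x)=e^{ux}$ gives H2. A linear dependence in H3 would make $e^{(u-u')X_j}$ almost surely constant, which confines $X_j$ to a lattice. ∎

The completeness condition holds, for example, when $X_2$ is a one-to-one function of $X_1$.

#### 2.2.2 Bounded signals

For bounded signals, H3 can fail in only two explicit ways. The following result is proved in Appendix B.

**Theorem 3.** *Let $\mathbf X$ be bounded and satisfy H2. Then H3 holds unless, for some $j$, one of the following occurs.*

- **(F)** *The measures $\mathbb P(X_j\in\cdot\,,X^{[j]}\in A)$, with $A$ a Borel set, span a finite-dimensional space.*
- **(S)** *For some real $b$ and $m$, the measure $e^{bx}\,\mathbb P(X_j\in\mathrm dx,X^{[j]}\in\mathrm dy)$ is invariant under $(x,y)\mapsto(2m-x,y)$.*

In particular, the shape of the support can suffice for identifiability.

**Corollary 4.** *Let $d=2$, and let $\mathbf X$ be bounded with atomless marginals. Assume that each coordinate attains its maximum over the support at a single point, and that the support has no horizontal or vertical axis of symmetry. Then H2 and H3 hold, and Theorem 1 applies.*

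*Proof.* Condition on $X^{[j]}$ being within $\delta$ of its maximum. As $\delta\to0$, the conditional law of $X_j$ tends to a Dirac mass. The Laplace transform of this limit has no zero, which gives H2. A finite-dimensional space of atomless measures is weakly closed, which excludes (F). Finally, (S) would make the support symmetric. ∎

A similar localization is used to verify H2 in [Capitao-Miniconi et al., 2023]. Corollary 4 covers every density whose support is a filled ellipse with oblique axes.

Each exception in Theorem 3 contains non-identifiable signals.

*Finite rank.* Let $\xi$ be Bernoulli$(1/2)$ and let $W_1,W_2$ have law $\frac23\delta_1+\frac13\mathcal U[0,1]$, all three independent. The characteristic function of $W_j$ has a continuous logarithm $\widetilde\psi_j$. The signal $(\xi W_1,\xi W_2)$ without noise is then indistinguishable from $(\xi,\xi)$ observed through the channel $(1,\widetilde\psi)$. Both signals satisfy H2.

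*Mirror symmetry.* Let $\mathbf X$ be uniform on the triangle $\{|x_1-1|\le x_2\le1\}$. The function $\chi(\lambda)=\sqrt{\lambda^2+2\lambda}$ has the completely monotone derivative $(1-(1+\lambda)^{-2})^{-1/2}$, so it is the Laplace exponent of a subordinator $Z$. A classical formula for the Bessel function $J_0$ reads
$$\int_{-a}^a e^{wx}J_0\big(\sqrt{a^2-x^2}\big)\,\mathrm dx=\frac{2\sinh(a\sqrt{w^2-1})}{\sqrt{w^2-1}}.$$
Since $J_0>0$ on $[0,1]$, taking $w=-1$ shows that $e^{-x_1}J_0\big(\sqrt{x_2^2-x_1^2}\big)$ is a density on $\{|x_1|\le x_2\le1\}$, with the same second marginal as $\mathbf X$. Let $\widetilde{\mathbf X}$ have this density. Taking $w=-1-\lambda$ gives
$$\mathbb E\big[e^{-\lambda Z(X_1)}\mid X_2=a\big]=e^{-\chi(\lambda)}\frac{\sinh(a\chi(\lambda))}{a\chi(\lambda)}=\mathbb E\big[e^{-\lambda(\widetilde X_1+Z(1))}\mid\widetilde X_2=a\big].$$
Thus $(Z(X_1),X_2)$ and $(\widetilde X_1+Z(1),\widetilde X_2)$ have the same law. Both signals satisfy H2, by conditioning near the vertices, and only one is uniform.

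#### 2.2.3 Repeated measurements

When $\mathbf X=(X,X)$ with $X$ real, one exponential moment suffices. We say that $X$ is of *Morris type* if the natural exponential family it generates has a variance function that is a polynomial of degree at most two. Up to affine maps, these are the normal, Poisson, gamma, binomial, negative binomial and generalized hyperbolic secant families [Morris, 1982].

**Theorem 5.** *Let $R$ and $\widetilde R$ be the laws of $(X,X)$ and $(\widetilde X,\widetilde X)$, where $X$ and $\widetilde X$ have finite Laplace transforms near $0$. Assume that $X$ is neither constant nor of Morris type. If $\mathbb P_{R,K}=\mathbb P_{\widetilde R,\widetilde K}$, then $\widetilde X$ has the law of $cX+m$ for some real $c\ne0$ and $m$.*

This is a counterpart of the lemma of [Kotlarski, 1967] for signal-dependent errors; see Appendix C for the proof. The exception cannot be dropped. Two independent binomial thinnings, with probability $1/3$, of a Poisson$(1)$ variable have the same joint law as a common Poisson$(1/9)$ signal plus independent Poisson$(2/9)$ errors.

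### 2.3 Unrestricted heteroscedasticity

Some restriction on how the noise depends on the signal is necessary. Let $\eta_1,\eta_2$ be independent standard normal variables, independent of the signals.

**Proposition 6.** *There exist $\mathbf X$ and $\widetilde{\mathbf X}$, both satisfying the assumptions of Corollary 4, and a smooth $\sigma:\mathbb R\to[1/2,1]$, such that $(X_j+\eta_j)_{j=1,2}$ and $(\widetilde X_j+\sigma(\widetilde X_j)\eta_j)_{j=1,2}$ have the same law, while $\widetilde X_1$ is not distributed as an affine image of $X_1$.*

*Proof.* Let $\mathbf X$ be uniform on a centered filled ellipse with oblique axes. Its four extreme points in the coordinate directions have nonzero coordinates. Choose $a>0$ smaller than all their absolute values. Let $g:\mathbb R\to[0,3/4]$ be smooth and positive exactly on $(-a,a)$. With independent Brownian motions $B_j$, use the barrier stopping times of [Root, 1969]:
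$$\tau_j=\inf\{t\ge0:t\ge g(X_j+B_j(t))\},\qquad\widetilde X_j=X_j+B_j(\tau_j).$$
By continuity, $\tau_j=g(\widetilde X_j)$. The strong Markov property, applied to $X_j+B_j(1)$, gives the equality of laws with $\sigma=\sqrt{1-g}$.

A coordinate moves only if it starts in $(-a,a)$, and then it stays in $[-a,a]$. The four extreme points are therefore unchanged and remain unique, and their positions exclude a horizontal or vertical symmetry. Also,
$$\mathbb P(\widetilde X_j=x)\le\mathbb P\big(X_j+B_j(g(x))=x\big)=0.$$
Finally, $\widetilde X_1$ has the same extreme values as $X_1$, while its variance is larger by $\mathbb E[\tau_1]>0$. ∎

## 3 Upper bounds

We now observe i.i.d. vectors $\mathbf Y_1,\dots,\mathbf Y_n$ from model (2). A parameter $\theta$ consists of a law $R\in\mathcal M$ on $\mathbb R_+^d$ and the laws of the $Z_j(1)$ and of $\varepsilon^{(1)},\varepsilon^{(2)}$. Let $\Theta$ be the set of parameters that satisfy (5) and have finite variances. The true parameter is $\theta^\star\in\Theta$.

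### 3.1 Estimation procedure

Let $\Phi_\theta$ be the function (3) and $\Phi_n$ the empirical characteristic function. Let $\|\cdot\|_\gamma$ be the $\mathbf L^2$ norm for the standard Gaussian measure on $\mathbb R^d$. The parameters compatible with the data form the set
$$\Theta_n=\Big\{\theta\in\Theta:\ \|\Phi_\theta-\Phi_n\|_\gamma\le n^{-1/5},\quad\mathbb E_\theta\|\mathbf Y\|^2\le1+\frac1n\sum_{\ell=1}^n\|\mathbf Y_\ell\|^2\Big\}.$$

The estimator of [Gassiat et al., 2022] needs a growth constant and a known closed set of functions satisfying H2 that contains the truth. We avoid both. The proof of Theorem 1 shows that a competitor violating H2 has extra zeros in its Laplace transform, so we select the signal with the fewest zeros. Fix a dense sequence $(\omega_m)_{m\ge1}$ in the unit sphere of $\mathbb R^d$ that begins with $e_1,\dots,e_d$. Counting zeros with multiplicity, set
$$J(R)=\sum_{m\ge1}2^{-m}\sum_{z\in\mathbb C:\,L_R(z\omega_m)=0}\frac{\log(e+|z|)}{|z|^2}.$$
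By Jensen's formula, $J$ is finite on $\mathcal M$. Let $\widehat\theta_n$, with signal law $\widehat R_n$, minimize $J$ over $\Theta_n$ to within $1/n$. It is arbitrary if $\Theta_n$ is empty.

**Theorem 7.** *Assume that $R^\star$ satisfies H2 and H3. Almost surely, for every choice of the approximate minimizers, $\widehat R_n\to R^\star$ weakly and all moments converge. If (4) holds, the estimated laws of the $Z_j(1)$ and of $\boldsymbol\varepsilon$ also converge weakly to the true ones.*

The proof is in Appendix D.

### 3.2 Rates of convergence

Consider repeated measurements, $\mathbf X=(X,X)$. For $\beta,c_\beta,c_Q>0$, let $\Theta(\beta,c_\beta,c_Q)$ be the set of $\theta\in\Theta$ for which $X$ has a density $f$ supported in $[0,1]$ and
$$\int|\mathbb E[e^{itX}]|^2(1+t^2)^\beta\,\mathrm dt\le c_\beta,\qquad\operatorname{Var}Z_j(1)\le c_Q,\qquad\operatorname{Var}\varepsilon_j\le c_Q\quad(j=1,2).$$
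Let $\widehat f_n$ be the signal density of a parameter minimizing $\|\Phi_\theta-\Phi_n\|_\gamma$ over this class to within $1/n$. Minimizing over a countable dense subset makes it measurable.

**Theorem 8.** *If $\Theta(\beta,c_\beta,c_Q)$ is nonempty, then*
$$\limsup_{n\to\infty}\ \Big(\frac{\log n}{\log\log n}\Big)^{2\beta}\sup_{\theta\in\Theta(\beta,c_\beta,c_Q)}\mathbb E_\theta\|\widehat f_n-f\|_{\mathbf L^2(\mathbb R)}^2<\infty.$$

Appendix E gives the proof. This is the rate obtained for additive noise in [Meister, 2007] and [Capitao-Miniconi et al., 2024].

## 4 Lower bounds

The rate of Theorem 8 cannot be improved, even for one known additive noise. The argument is the moment-matching method of [Meister, 2007].

**Theorem 9.** *For all $\beta,c_Q>0$ and all sufficiently large $c_\beta$,*
$$\liminf_{n\to\infty}\ \Big(\frac{\log n}{\log\log n}\Big)^{2\beta}\inf_{\widehat f}\sup_{\theta\in\Theta(\beta,c_\beta,c_Q)}\mathbb E_\theta\|\widehat f-f\|_{\mathbf L^2(\mathbb R)}^2>0.$$

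*Proof.* Take $Z_j(x)=x$, and give $\varepsilon_j$ the density $q(y)\propto(\sin(Ay/4)/y)^4$. For large $A$ its variance is at most $c_Q$. Its Fourier transform is supported in $[-A,A]$, so Bernstein's inequality gives $\|q^{(l)}\|_1\le A^l$.

Let $f_0$ be a smooth density supported in $[0,1]$ with $f_0\ge1$ on $[1/4,3/4]$. Let $\chi\not\equiv0$ be smooth and supported in $(0,1)$, with $|\chi|\le1$. For $c\in[-1,1]^{2m}$, put
$$g(x)=\sum_{k=0}^{2m-1}c_k\,\chi\big(4m(x-1/4)-k\big).$$
The $m$ constraints $\int x^lg(x)\,\mathrm dx=0$, $0\le l<m$, define a nonempty polytope. Take $c$ to be a vertex, so that at least $m$ of its coordinates equal $\pm1$. Then $|g|\le1$ and $\|g\|_2\ge\|\chi\|_2/2$. By interpolation between integer orders, the Sobolev norm of order $\beta$ of $g$ is $O(m^\beta)$. Hence $f_0$ and $f_1=f_0+c_0m^{-\beta}g$ are admissible for a small fixed $c_0>0$.

Expand $x\mapsto q(y_1-x)q(y_2-x)$ at $0$ with an integral remainder of order $m$. The polynomial part integrates to zero against $g$, so the two densities of $\mathbf Y$ are within $(2A)^m/m!$ in $\mathbf L^1$. This is $o(1/n)$ for $m=\lceil2\log n/\log\log n\rceil$. Le Cam's two-point inequality then bounds the risk below by a constant times $\|f_1-f_0\|_2^2\asymp m^{-2\beta}$. ∎

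## 5 Conclusion and future works

Dependence between two blocks of a signal is enough to separate it from both an unknown shot noise and an unknown additive noise. Proposition 6 shows that this cannot extend to arbitrary signal-dependent noise.

Three questions remain open. We have obtained rates only for repeated measurements, and rates in the general model would need quantitative forms of H2 and H3. The estimator of Section 3.1 is not a practical algorithm. Finally, one could let each coordinate generate shot noise in its whole block. The change of variable in Appendix A would then be a map in several complex variables, to which our extension argument does not apply.

## Appendix A. Proof of Theorem 1

We use standard results on entire functions [Levin, 1996], Nevanlinna theory [Hayman, 1964], analytic sets [Chirka, 1989] and potential theory [Ransford, 1995].

For a nonconstant entire function $p$, let $M(r)=\max_{|u|=r}|p(u)|$. Let $\bar n(r,w)$ be the number of distinct solutions of $p(u)=w$ in $|u|\le r$, and let $\bar N(r,w)$ be the corresponding integrated counting function. For $w\ne w'$, the second main theorem implies
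$$\log M(r)=O\big(\bar N(3r,w)+\bar N(3r,w')+\log r\big),\qquad r\to\infty. \tag{6}$$

### A.1 Two lemmas on zeros

**Lemma 10.** *Let $U$ be a nonconstant real variable with law in $\mathcal M$. The zeros $z_k$ of its Laplace transform satisfy $\sum|z_k|^{-1}=\infty$.*

*Proof.* Otherwise Hadamard's theorem gives $\mathbb E[e^{uU}]=e^{cu}\prod(1-u/z_k)$. The zeros are symmetric about the real axis, so $c$ is real. The product has modulus at most $e^{o(|u|)}$. Chernoff's bound then gives $U=c$ almost surely. ∎

The next lemma is a quantitative form of a theorem of [Edrei and Fuchs, 1964].

**Lemma 11.** *Let $p$ be a transcendental entire function, and let $(w_k)$ be a sequence whose moduli are nondecreasing and tend to infinity. If $\sum_k\bar n(r,w_k)=O(r^2)$, then $|w_k|\ge M(k^{1/5})$ for large $k$. In particular, $|w_k|$ grows faster than every power of $k$.*

*Proof.* By (6), $p$ has order less than some finite $\sigma$. By Picard's theorem, some value $w_*$ is taken at distinct points $b_1,\dots,b_m$ with $m>2\sigma$.

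We claim that for large $r$, every $w$ with $|w|=3M(r)$ is taken in $|u|\le r^2$. Suppose that such a $w$ is omitted, and put $\xi=(p-w_*)/(w-w_*)$. For large $r$, we have $1/4\le\max_{|u|=r}|\xi|\le1/2$. The principal branch of $g=\log(1-\xi)$ on $|u|\le r$ extends holomorphically to $|u|\le r^2$. It vanishes at the $b_i$ and satisfies $\operatorname{Re}g\le r^{2\sigma}$.

The Borel–Carathéodory inequality gives $g=O(r^{2\sigma})$ on $|u|=r^2/2$. The maximum principle for $g/\prod_i(u-b_i)$ then gives $g=O(r^{2\sigma-m})$ on $|u|=r$. This contradicts $\max|\xi|\ge1/4$ and proves the claim.

Define $r_k$ by $|w_k|=3M(r_k)$. By the claim,
$$k-O(1)\le\sum_l\bar n(r_k^2,w_l)=O(r_k^4).$$
Hence $r_k\ge k^{1/5}$ for large $k$. ∎

### A.2 Rigidity of the change of variable

Write $L=L_R$ and $\widetilde L=L_{\widetilde R}$. The next proposition does not require H2 of $\widetilde R$, which will matter in Appendix D.

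**Proposition 12.** *Let $R\in\mathcal M$ satisfy H2 and H3. Assume that $\widetilde L$ is entire and that, for each $j$, the zeros of $u\mapsto\widetilde L(ue_j)$ satisfy $\sum|z|^{-2}<\infty$. If $\mathbb P_{R,K}=\mathbb P_{\widetilde R,\widetilde K}$, there are an invertible real diagonal matrix $C$ and entire functions $E_1,E_2$ such that $\psi=C\widetilde\psi$ near $0$ and*
$$\widetilde L(z)=L(Cz)\,E_1(z^{(1)})\,E_2(z^{(2)}). \tag{7}$$

*Proof.* Choose $\nu>0$ such that $\varphi$ and $\widetilde\varphi$ have no zero on $[-\nu,\nu]^d$. Each $\psi_j([-\nu,\nu])$ is compact, connected and not a point, hence uncountable. An entire function that vanishes on a product of such sets vanishes identically. We call this the uniqueness property.

*Step 1: an analytic curve.* Fix $j$, say in the first block. For $t\in[-\nu,\nu]^{d_2}$ and $u,w\in\mathbb C$, put
$$F_t(u)=\varphi_2(t)L\big(ue_j,\psi^{(2)}(t)\big),\qquad\widetilde F_t(w)=\widetilde\varphi_2(t)\widetilde L\big(we_j,\widetilde\psi^{(2)}(t)\big).$$
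By the uniqueness property and H2, the vector $F(u)=(F_t(u))_t$ is never zero. By the uniqueness property, injectivity of the Laplace transform and H3, the vectors $F(u)$ and $F(u')$ are proportional for only countably many pairs $u\ne u'$.

Using a Weierstrass product $W$, write $\widetilde F_t=WG_t$, where the entire functions $G_t$ have no common zero. Let
$$\Gamma=\{(u,w)\in\mathbb C^2:F_t(u)G_{t'}(w)=F_{t'}(u)G_t(w)\text{ for all }t,t'\}.$$
This analytic set consists of the pairs for which $F(u)$ and $G(w)$ are proportional. By (3), it contains $(\psi_j(s),\widetilde\psi_j(s))$ for $|s|\le\nu$, so it is uncountable.

For fixed $w$, only countably many $u$ satisfy $(u,w)\in\Gamma$. For fixed $u_0$, the set of $w$ with $(u_0,w)\in\Gamma$ is discrete or equal to $\mathbb C$. In the second case every $F(\psi_j(s))$ would be proportional to $F(u_0)$, which is impossible. Therefore $\Gamma$ is the union of a countable set and a nonempty closed analytic set $\Gamma_1$ of pure dimension one. Both projections of $\Gamma_1$ have countable fibers.

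*Step 2: the curve is a graph.* For all but countably many $w$, there is at most one $u$ with $(u,w)\in\Gamma$. Indeed, two such values of $u$ form one of countably many pairs, and each pair accounts for countably many $w$.

Near any of its points, $\Gamma_1$ is the zero set of a reduced Weierstrass polynomial in $u$. Its roots are distinct for generic $w$, so its degree is one. For the same reason, two points of $\Gamma_1$ cannot have the same $w$. Thus
$$\Gamma_1=\{(a(w),w):w\in\Omega\},$$
where $\Omega\subset\mathbb C$ is open and $a$ is holomorphic and nowhere locally constant. On $\Omega$ we have $F_t\circ a=\lambda G_t$, with $\lambda$ holomorphic and free of zeros. In particular, $F_0\circ a$ and $G_0$ have the same zeros in $\Omega$, with multiplicity.

*Step 3: $a$ is entire.* Suppose that $w_0\in\partial\Omega$. Since $\Gamma_1$ is closed, $|a(w)|\to\infty$ as $w$ approaches any point of $\partial\Omega$. On a small disc around $w_0$, consider the function equal to $1/a$ on $\Omega$ and to $0$ elsewhere. It is continuous, and holomorphic off its zero set. By Radó's theorem it is holomorphic. Its zero $w_0$ is therefore isolated, and $a$ has a pole there.

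Consequently, $a$ maps every punctured neighborhood of $w_0$ onto a set containing all large complex numbers. By H3, $X_j$ is not constant, so $F_0$ has arbitrarily large zeros by Lemma 10. The zeros of $G_0$ then accumulate at $w_0$, although $G_0(0)\ne0$. This contradiction shows that $\Omega=\mathbb C$.

*Step 4: $a$ is linear.* The zeros $z_k$ of $F_0$ satisfy $\sum|z_k|^{-1}=\infty$. The zeros of $F_0\circ a$ are among those of $\widetilde F_0$. They therefore satisfy $\sum|w|^{-2}<\infty$, and $O(r^2)$ of them lie in $|w|\le r$.

If $a$ were transcendental, Lemma 11 would give $\sum|z_k|^{-1}<\infty$. If $a$ were a polynomial of degree at least two, each $z_k$ would have a preimage of modulus $O(|z_k|^{1/2})$, and $\sum|w|^{-2}$ would diverge. So $a$ is affine and nonconstant.

The continuous function $\psi_j-a\circ\widetilde\psi_j$ takes countably many values on $[-\nu,\nu]$, one of which is $0$. Hence it vanishes identically. Taking $s=0$ gives $a(w)=c_jw$, and the Hermitian symmetry in H1 shows that $c_j$ is real. Put $C=\operatorname{diag}(c_j)$.

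*Step 5: the additive factors.* This step follows [Gassiat et al., 2022]. Write $L_C(z)=L(Cz)$. Eliminating $\varphi$ and $\widetilde\varphi$ from (3) and using the uniqueness property gives, on $\mathbb C^{d_1}\times\mathbb C^{d_2}$,
$$L_C(z_1,z_2)\widetilde L(z_1,0)\widetilde L(0,z_2)=\widetilde L(z_1,z_2)L_C(z_1,0)L_C(0,z_2).$$
Given $z_1$, H2 provides $z_2$ with $L_C(z_1,z_2)\widetilde L(0,z_2)\ne0$. The identity then shows that $E_1=\widetilde L(\cdot,0)/L_C(\cdot,0)$ is holomorphic near $z_1$. Likewise, $E_2=\widetilde L(0,\cdot)/L_C(0,\cdot)$ is entire, and (7) follows. ∎

### A.3 End of the proof

Proposition 12 applies because $\widetilde R\in\mathcal M$. Since $\widetilde R$ satisfies H2, neither $E_1$ nor $E_2$ has a zero. For real $\omega$, the function $z\mapsto\widetilde L(z\omega)/L(zC\omega)$ is thus entire and free of zeros, and its Nevanlinna characteristic is $o(r^2)$. It therefore equals $e^{z\omega^\top m}$, where $m=\mathbb E[\widetilde{\mathbf X}]-C\,\mathbb E[\mathbf X]$. This proves the first assertion.

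Now assume (4). Put $\psi^\circ=C\widetilde\psi$ and $\varphi^\circ=\widetilde\varphi\,e^{m^\top\widetilde\psi}$. Then $\varphi L(\psi)=\varphi^\circ L(\psi^\circ)$ on $\mathbb R^d$, and $(\varphi,\psi)=(\varphi^\circ,\psi^\circ)$ near $0$. By the uniqueness property,
$$\varphi_1(t)L\big(\psi^{(1)}(t),v\big)=\varphi_1^\circ(t)L\big(\psi^{\circ(1)}(t),v\big),\qquad t\in\mathbb R^{d_1},\ v\in\mathbb C^{d_2}. \tag{8}$$
Take $t=se_j$. The functions $L(\psi_j(s)e_j,\cdot)$ and $L(\psi_j^\circ(s)e_j,\cdot)$ are linearly dependent for a dense set of $s$, hence for all $s$. By H3, the continuous function $\psi_j-\psi_j^\circ$ takes countably many values, so it is zero. Then (8) and H2 give $\varphi_1=\varphi_1^\circ$. The second block is treated in the same way, so the channels, and with them the joint laws, coincide. ∎

## Appendix B. Proof of Theorem 3

Fix $j$, and suppose that H3 fails for $j$ and that (F) does not hold. We prove (S). Let $|X_j|\le B$ and put $F_v(u)=\mathbb E[\exp(uX_j+v^\top X^{[j]})]$. Then
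$$|F_v(u)|\le C_v\,e^{B|\operatorname{Re}u|}. \tag{9}$$
By H2, the $F_v$ have no common zero. Their span $\mathcal V$ is infinite-dimensional, because (F) fails and the exponentials of $X^{[j]}$ span a dense subspace of $\mathbf L^1(X^{[j]})$.

*Step 1: a common right factor.* We use a classical construction; see [Royden, 1965] and [Eremenko and Rubel, 1996]. Let $\mathbb F$ be the field of meromorphic functions generated by the constants and the ratios $F_v/F_0$. At a point $u$, the orders of the nonzero elements of $\mathbb F$ form a group $n_u\mathbb Z$ with $n_u\ge1$. Let $p(u)$ be the valuation $\operatorname{ord}_u/n_u$, and give $S=p(\mathbb C)$ the quotient topology.

Choose $\zeta\in\mathbb F$ of order $n_u$ at $u$, and a coordinate disc around $u$ on which $\zeta=x^{n_u}$. Each $f\in\mathbb F$ equals $g(\zeta)$ on this disc, with $g$ meromorphic. Otherwise, subtracting a Laurent polynomial in $\zeta$ would produce an order outside $n_u\mathbb Z$. Two points of the disc thus have the same valuation exactly when $\zeta$ takes the same value at both. Moreover, the Laurent coefficients of $g$ at $0$ depend only on $f$, $\zeta$ and $p(u)$.

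It follows that $p$ is open and that the functions $\zeta$ form a holomorphic atlas on $S$. The elements of $\mathbb F$ descend to $S$ and separate its points, so $S$ is Hausdorff. Thus $p:\mathbb C\to S$ is a holomorphic surjection onto a Riemann surface, with local degree $n_u$, and
$$F_v/F_0=g_v\circ p,\qquad g_v\text{ meromorphic on }S.$$

The pairs $(u,u')$ for which $(F_v(u))_v$ and $(F_v(u'))_v$ are proportional form an analytic set. It contains no horizontal or vertical line, since $\dim\mathcal V>1$. As H3 fails, it contains the graph of a local biholomorphism $\vartheta$ other than the identity. Every element of $\mathbb F$ is invariant under $\vartheta$, so $p$ is not injective.

*Step 2: $p$ is entire of minimal exponential type.* Let $D(w)\ge0$ be the largest order of a pole at $w$ among the $g_v$. Since the $F_v$ have no common zero,
$$\operatorname{ord}_uF_0=n_u\,D(p(u)). \tag{10}$$
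Hence $D$ has locally finite support. If $S$ were compact, the $g_v$ would span a space of dimension at most $1+\sum_wD(w)<\infty$. So $S$ is not compact. By uniformization and Liouville's theorem, $S$ is $\mathbb C$ or $\mathbb C\setminus\{0\}$, and $p$ is an entire function.

Let $w\in S$ satisfy $D(w)=0$, and let $l\ge1$. As $\dim\mathcal V=\infty$, some nonzero linear combination of the $g_v$ vanishes to order at least $l$ at $w$. The corresponding element of $\mathcal V$ vanishes to order at least $l$ on $p^{-1}(w)$. Jensen's formula and (9) give
$$l\,\bar N(r,w)\le Br+O(\log r).$$
Since $l$ is arbitrary, $\bar N(r,w)=o(r)$, and (6) yields $\log M(r)=o(r)$. A nonconstant function with this growth has a zero, so $S=\mathbb C$. After a translation of $S$ we may assume $p(0)=0$, and then $D(0)=0$.

*Step 3: $p$ has degree two.* Suppose that $p$ is transcendental or is a polynomial of degree at least three. List the points $w_k$ of the divisor $D$, with multiplicity, by nondecreasing modulus. The list is nonempty by Lemma 10. By (9) and (10), $\sum_k\bar n(r,w_k)=O(r)$.

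We claim that $G_0(w)=\prod_k(1-w/w_k)$ has order at most $1/3$ and that $G_0\circ p$ has finite order. This is clear if the list is finite. If $p$ is a polynomial, each $w_k$ has a preimage of modulus $O(|w_k|^{1/3})$. Thus $|w_k|\ge ck^3$, and the claim follows.

If $p$ is transcendental, Lemma 11 gives $|w_k|\ge M(k^{1/5})$ for large $k$, so $G_0$ has order zero. The function $\log M$ is convex in $\log r$ with unbounded slope. Hence $M(r)/M(k^{1/5})\le r^{10}k^{-2}$ for large $r$ and $k>r^5$. For $|u|\le r$ we obtain
$$\log|G_0(p(u))|\le\sum_k\log\Big(1+\frac{M(r)}{|w_k|}\Big)\le r^5\,O(r)+\sum_{k>r^5}r^{10}k^{-2}=O(r^6),$$
which proves the claim.

The functions $G_v=g_vG_0$ are entire and have no common zero. By (10) and Hadamard's theorem, there is a polynomial $h$ such that $F_v=e^h\,G_v\circ p$ for all $v$. Therefore
$$|G_v(p(u))|\le C_v\exp\big(B|\operatorname{Re}u|-\operatorname{Re}h(u)\big).$$
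There are two cases.

- Suppose $h(u)=cu+c'$ with $c$ real. Then $G_0\circ p$ is bounded on the imaginary axis. By the Phragmén–Lindelöf principle, $p$ is unbounded there, because it is nonconstant and of minimal type.
- Otherwise, $\operatorname{Re}h(u)-B|\operatorname{Re}u|\to+\infty$ along some ray, and every $G_v\circ p$ tends to $0$ along it. Again $p$ is unbounded on the ray, since a finite cluster value would be a common zero of the $G_v$.

In both cases $G_0$ is bounded on an unbounded connected set. This contradicts Wiman's theorem, which states that a nonconstant entire function $G$ of order less than $1/2$ satisfies $\limsup_{r\to\infty}\min_{|w|=r}|G(w)|=\infty$. So $p$ is a polynomial of degree at most two. It is not injective, so its degree is two.

*Step 4: the symmetry.* There is $b\in\mathbb C$ with $p(b-u)=p(b+u)$. By (10), $F_0(b-u)$ and $F_0(b+u)$ have the same zeros. Hadamard's theorem and the invariance of $F_v/F_0$ give constants $A,m\in\mathbb C$ such that
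$$F_v(b-u)=A\,e^{-2mu}F_v(b+u)\qquad\text{for all }u,v.$$
Taking $u=0$ and using H2 gives $A=1$.

If $m$ were not real, $F_0(b+iy)$ would decay exponentially on a half-line of real $y$. But $e^{-Bu}F_0(b+u)$ is bounded and not identically zero in the right half-plane, so $\int\log|F_0(b+iy)|(1+y^2)^{-1}\,\mathrm dy>-\infty$. Hence $m$ is real.

The last display now says that the complex measure $e^{bx}\,\mathbb P(X_j\in\mathrm dx,X^{[j]}\in\mathrm dy)$ is invariant under $x\mapsto2m-x$. So is its total variation, which is (S) with $\operatorname{Re}b$ in place of $b$. ∎

## Appendix C. Proof of Theorem 5

For $u,v$ near $0$, put $k(u)=\log\mathbb E[e^{uX}]$ and
$$\ell(u,v)=k(u+v)-k(u)-k(v)=uv\big(\operatorname{Var}X+O(|u|+|v|)\big).$$
Define $\widetilde k$ and $\widetilde\ell$ in the same way. By (3), for small $s$ and $t$,
$$\ell(\psi_1(s),\psi_2(t))=\log\Phi(s,t)-\log\Phi(s,0)-\log\Phi(0,t). \tag{11}$$
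The right side also equals $\widetilde\ell(\widetilde\psi_1(s),\widetilde\psi_2(t))$. Since $\psi_1$ and $\psi_2$ take nonzero values arbitrarily close to $0$, the variable $\widetilde X$ is not constant. For the same reason, there is an arbitrarily small $t_0$ for which $v_0=\psi_2(t_0)$ and $\widetilde v_0=\widetilde\psi_2(t_0)$ are both nonzero.

The maps $\ell(\cdot,v_0)$ and $\widetilde\ell(\cdot,\widetilde v_0)$ fix $0$ and have nonzero derivative there. Hence $\widetilde\psi_1=a\circ\psi_1$ near $0$, where
$$a=\widetilde\ell(\cdot,\widetilde v_0)^{-1}\circ\ell(\cdot,v_0) \tag{12}$$
is a local biholomorphism. Similarly, $\widetilde\psi_2=b\circ\psi_2$. The identity theorem gives $\ell(u,v)=\widetilde\ell(a(u),b(v))$ near $0$, and therefore
$$k''(u+v)=\widetilde k''\big(a(u)+b(v)\big)\,a'(u)\,b'(v). \tag{13}$$

Apply the operator $P\mapsto P^{-1}\partial_u\partial_v\log P$ to both sides. With $\kappa=(\log k'')''/k''$, we obtain $\kappa(u+v)=\widetilde\kappa(a(u)+b(v))$. The vector field $b'(v)\partial_u-a'(u)\partial_v$ annihilates the right side, so
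$$\kappa'(u+v)\big(b'(v)-a'(u)\big)=0. \tag{14}$$
The variance function $V$ is defined by $k''=V(k')$, and differentiation gives $\kappa=V''(k')$. Since $X$ is not of Morris type, $\kappa$ is not constant. Thus $a'$ and $b'$ equal the same constant $\lambda\ne0$, which is real by H1. Now (13) reads $k''(u)=\lambda^2\widetilde k''(\lambda u)$, so $X$ and $\lambda\widetilde X$ have the same law up to translation. ∎

## Appendix D. Proof of Theorem 7

We have $\mathbb E\|\Phi_n-\Phi_{\theta^\star}\|_\gamma^4=O(n^{-2})$. By the Borel–Cantelli lemma and the law of large numbers, almost surely $\theta^\star\in\Theta_n$ for all large $n$ and the empirical second moments are bounded. We work on this event. Then
$$\limsup_nJ(\widehat R_n)\le J(R^\star),\qquad\|\Phi_{\widehat\theta_n}-\Phi_{\theta^\star}\|_\gamma\to0.$$

*Compactness.* The laws of $\mathbf Y$ under $\widehat\theta_n$ have bounded second moments. They therefore converge weakly to the true law, and their means converge. For every $\theta\in\Theta$,
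$$\mathbb E_\theta[Y_j]=\mathbb E_\theta[X_j],\qquad\mathbb E_\theta[Y_j^2]=\mathbb E_\theta[X_j^2]+\mathbb E_\theta[X_j]\operatorname{Var}_\theta Z_j(1)+\mathbb E_\theta[\varepsilon_j^2].$$
The true mean of $X_j$ is positive, because $X_j\ge0$ is not constant. So under $\widehat\theta_n$, the variables $\mathbf X$, $Z_j(1)$ and $\boldsymbol\varepsilon$ all have bounded second moments.

Consider any subsequence along which their laws converge weakly. Infinite divisibility, independence of the two noise blocks and (5) pass to the limit, and the characteristic exponents converge locally uniformly. The limit $(\widetilde R,\widetilde K)$ thus satisfies H1, and $\mathbb P_{\widetilde R,\widetilde K}=\mathbb P_{R^\star,K^\star}$.

*Growth of the limit.* Fix $m$. Hadamard's theorem gives
$$L_{\widehat R_n}(z\omega_m)=e^{\mu_nz}\prod_k(1-z/z_k)e^{z/z_k},$$
where $\mu_n$ is the mean of $\omega_m^\top\mathbf X$. Both $|\mu_n|$ and $\sum_k|z_k|^{-2}\log(e+|z_k|)$ are bounded by a constant $C_m$. We have $\log|(1-x)e^x|\le\min(2|x|,|x|^2/2)$. Splitting the zeros at modulus $A\ge e$ gives
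$$\log|L_{\widehat R_n}(z\omega_m)|\le C_m\Big((1+2A)|z|+\frac{|z|^2}{2\log A}\Big).$$
By Hölder's inequality and the cases $m\le d$, the transforms $L_{\widehat R_n}$ are locally bounded on $\mathbb C^d$. They therefore converge locally uniformly to $\widetilde L$, which is entire. Since $A$ is arbitrary, $\log^+|\widetilde L(z\omega_m)|=o(|z|^2)$. Hurwitz's theorem and Fatou's lemma give $J(\widetilde R)\le J(R^\star)<\infty$.

*Identification of the limit.* Proposition 12 applies, and $C=I$ by (5). Hence $\widetilde L=L_{R^\star}E$ with $E$ entire. A zero of $E$ on a line $\mathbb C\omega_m$ would give $J(\widetilde R)>J(R^\star)$. So $E(z\omega_m)$ has no zero and has characteristic $o(r^2)$, and thus equals $e^{\mu z}$ for some $\mu$. The two signals have the same mean, so $\mu=0$. By density of the $\omega_m$, $\widetilde R=R^\star$.

Convergence of the moments follows from that of the Laplace transforms. Under (4), the argument following (8) gives $\widetilde K=K^\star$. All convergent subsequences have the same limit, which proves the theorem. ∎

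## Appendix E. Proof of Theorem 8

All constants below are positive and depend only on $(\beta,c_\beta,c_Q)$. Write $L(u)=\mathbb E[e^{uX}]$.

**Lemma 13.** *There are constants $r,\alpha,C$ such that any two parameters in $\Theta(\beta,c_\beta,c_Q)$ satisfy*
$$\sup_{|u|\le r}|L(u)-\widetilde L(u)|\le C\delta^\alpha\qquad\text{whenever }\sup_{[-1,1]^2}|\Phi-\widetilde\Phi|\le\delta.$$

*Proof.* We make Appendix C quantitative. We may assume that $\delta$ is small, and $\alpha$ may decrease from line to line.

We use a consequence of Beurling's projection theorem and the two-constants theorem. Suppose that $g$ is holomorphic on the unit disc, that $|g|\le1$, and that $|g|\le\delta$ on a continuum of diameter at least $c$ contained in $|z|\le1/2$. Then $|g|\le\delta^{\alpha(c)}$ on $|z|\le1/2$. On a bidisc this applies one variable at a time. We refer to it as propagation of smallness.

The admissible laws of $X$ form a weakly compact set. Each is compactly supported and has a density, so none is degenerate or of Morris type. Thus $\sigma^2=\operatorname{Var}X$ is bounded below. The function $k$ is holomorphic and uniformly bounded on $|u|\le1/2$. Choose $r_1<1/4$ such that $|k''(u)/\sigma^2-1|\le1/2$ for $|u|\le2r_1$. Then
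$$|\partial_u\ell(u,v)-\sigma^2v|\le\sigma^2|v|/2,\qquad|u|,|v|\le r_1. \tag{15}$$
By (5), $|\psi_j(s)-is|\le c_Qs^2/2$. Choose $\nu\le1$ such that $|s|/2\le|\psi_j(s)|\le2|s|\le r_1$ for $|s|\le\nu$, and $|\Phi-1|\le1/2$ on $[-\nu,\nu]^2$. By (11),
$$\ell(\psi_1(s),\psi_2(t))-\widetilde\ell(\widetilde\psi_1(s),\widetilde\psi_2(t))=O(\delta),\qquad|s|,|t|\le\nu.$$

Take $t_0=\nu$ in (12). By (15), the two maps in (12) are uniformly bi-Lipschitz on $|u|\le r_1$. So $a$ is defined on a fixed disc $|u|\le r_2\le\nu$, where $|a|\le r_1$ and $|a'|$ is bounded above and below. Moreover,
$$\widetilde\psi_1(s)=a(\psi_1(s))+O(\delta),\qquad|s|\le r_2/4. \tag{16}$$
The same holds for $b$. The bounded holomorphic function $\ell(u,v)-\widetilde\ell(a(u),b(v))$ is therefore $O(\delta)$ on $\psi_1([0,r_2/4])\times\psi_2([0,r_2/4])$.

By propagation of smallness and Cauchy's estimates, this function and its derivatives of order at most five are $O(\delta^\alpha)$ on the bidisc of radius $r_3=r_2/4$. Both sides of (13) are bounded away from zero there. Hence (13) and (14) hold on this bidisc up to errors $O(\delta^\alpha)$.

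The quantity $\max_{|u|\le r_3/4}|\kappa'(u)|$ is positive and continuous on our compact set of laws, so it is bounded below. Thus $|\kappa'(u+v)|$ is bounded below on a bidisc of fixed radius around some $(u_0,0)$ with $|u_0|\le r_3/4$. There, $a'(u)-b'(v)=O(\delta^\alpha)$. Propagation of smallness extends this estimate to the bidisc of radius $r_3/2$.

Taking $s=\sqrt\delta$ in (16) gives $a'(0)=1+O(\sqrt\delta)$. So $a'$ and $b'$ both equal $1+O(\delta^\alpha)$, and (13) gives $k''-\widetilde k''=O(\delta^\alpha)$ on a fixed disc. Finally, $\Phi(s,0)=1+isk'(0)+O(s^2)$, so the same choice of $s$ gives $k'(0)-\widetilde k'(0)=O(\sqrt\delta)$. Integrating twice and exponentiating proves the lemma. ∎

We now prove the theorem. By Markov's inequality, $\|\Phi_n-\Phi_\theta\|_\gamma\le n^{-1/5}$ outside an event of probability at most $n^{-3/5}$. The loss is uniformly bounded, so this event contributes $O(n^{-3/5})$ to the risk.

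On the complement, the fitted characteristic function is within $3n^{-1/5}$ of $\Phi_\theta$ in $\|\cdot\|_\gamma$. Both functions are uniformly Lipschitz, so Lemma 13 applies with $\delta=O(n^{-1/10})$. Let $\widehat L$ be the Laplace transform of $\widehat f_n$, and put $\alpha'=\alpha/10$. The $l$th Taylor coefficient of $\widehat L-L$ has modulus at most $\min(Cn^{-\alpha'}r^{-l},2/l!)$.

Let $m=\lfloor\alpha'\log n/(2\log\log n)\rfloor$ and $T=m/(2e)$. For large $n$ and $|t|\le T$,
$$|\widehat L(it)-L(it)|\le Cn^{-\alpha'}(m+1)(T/r)^m+2\sum_{l>m}2^{-l}\le Cn^{-\alpha'/3}+2^{1-m}.$$
Plancherel's identity and the Sobolev bound, which both densities satisfy, give
$$\|\widehat f_n-f\|_2^2\le CT\big(n^{-2\alpha'/3}+4^{-m}\big)+CT^{-2\beta}=O(m^{-2\beta}).\qquad∎$$
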